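# Safe Extremum Seeking with Unknown Time Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study extremum seeking (ES) on an unknown dynamic plant whose barrier output must stay nonnegative at all times. No bound on the plant's time constants is available, and the measurements contain white noise. The plants are contracting networks with a known safe resting input and known bounds on dimension, gains and derivatives. Their steady-state problem is smooth, with a compact regular safe set and a single KKT point. We prove that safety for all time, with any prescribed probability below one, can be combined with convergence to the constrained optimum in time average if and only if the derivative bounds define a quasianalytic class. The task is thus solvable for analytic plants and unsolvable for Gevrey plants. Our algorithm runs a quadratic program (QP) safety filter on a logarithmic clock and returns to the resting input once per cycle. Departures from the optimum cannot be avoided: a controller whose input settles there violates the constraint by a fixed amount on some plant with two first-order lags. These are results on what is possible, and the constants are far from practical.

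## I. Introduction

This paper asks whether ES can be safe when the speed of the plant is unknown. The plant has an input $\theta$, a cost output $y_J$ and a barrier output $y_h$, with unknown steady-state values $J(\theta)$ and $h(\theta)$. The task is

$$\min_\theta J(\theta)\ \text{ s.t. }\ h(\theta)\ge0,\qquad\text{while } y_h(t)\ge0\ \text{ for all } t\ge 0. \tag{1}$$

The last requirement concerns the actual output, including transients and dither.

ES usually handles dynamics by moving more slowly than the plant [1], and constrained designs do the same. Williams, Krstic and Scheinker proved practical safety of a QP-filtered ES scheme for static maps [2], and then for dynamic plants, with admissible gains that depend on the plant [3]. The sampled-data barrier method of [4] needs a waiting time suited to the plant. The logarithmic barrier design of [5] also gives practical safety. Funnel methods enforce output constraints exactly without a model, but under structural conditions such as a sign-definite input gain [6]. The feedback optimizer of [7] enforces state constraints at all times using a full model, and its authors leave the model-free case open.

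The slowest time constant is a difficult thing to know. In an accelerator, for example, a change of setting can affect the beam at once and the temperature of a component much later. If only convergence matters, the controller can keep slowing down until it is slow enough, as in adaptive low-gain control [8]. This does not give safety, because the violation may come first. A setting that has looked safe for any finite time may be charging a slower mode.

Our starting point is [2], from which we take the demodulated gradient estimates and the QP law (see also [9], [10]). For the contracting plants of Section III, with a safe start and a single KKT point, we prove the following.

1. If the plant has quasianalytic derivative bounds at the resting input, one controller works for all time constants. It has no violation with probability at least $1-p$. Almost surely, its estimate converges to the constrained minimizer and its input converges in time average (Theorems 5 and 6).
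2. For a class that is not quasianalytic, and large enough bounds, no controller does this, even if a violation of fixed size is tolerated (Theorems 7 and 9).
3. An input that eventually stays near the optimum, as in [2], is incompatible with safety over these classes once the bounds are large enough (Theorem 8).

Unlike [2], we do not treat unsafe starts or unbounded safe sets.

Holding a backup action in reserve is a familiar idea in safe learning [11]. The difficulty here is to verify the backup with no state measurement and no time scale. We use cycles that are slightly dilated copies of one another, so that each is a rehearsal of the next for fast and slow modes alike. A short rest in each cycle then tests whether resting forever would be safe.

**Notation:** $|\cdot|$ is the Euclidean norm or its induced matrix norm. For a vector of blocks, $\|x\|=\max_i|x_i|$. We write $\operatorname{osc}_I y=\sup_I y-\inf_I y$. The letter $C$ denotes constants that may change from line to line and never depend on the time constants.

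## II. Algorithm Design

The plant and its measurement are

$$T_i\dot x_i=f_i(x,\theta),\quad i=1,\dots,N,\qquad y=(y_J,y_h)=g(x,\theta),\qquad dZ=y\,dt+\sigma\,dW. \tag{2}$$

Here $\theta\in\mathbb R^n$, the $x_i$ are vector blocks, $\sigma>0$, and $W$ is a standard Wiener process in $\mathbb R^2$. Only $Z$ is observed. The time constants $T_i>0$ are arbitrary, and $\bar T=\max_iT_i$. We call $\theta=0$ the resting input.

A *schedule* is a nonincreasing function $\kappa:[1,\infty)\to(0,1]$ such that $\kappa(1)=1$, $\kappa(\tau)\to0$, and $\tau\kappa(\tau)$ is nondecreasing. An example is $1/(1+\ln\tau)$. The design coefficients are a schedule, a gain $c>0$, and a number $\tau_0$ with $\kappa(\tau_0)\le1/12$.

**Clock.** For $k\ge0$ define

$$\kappa_k=\kappa(\tau_k),\quad \tau_{k+1}=\tau_k+\kappa_k,\quad t_k=e^{\tau_k},\quad \mu_k=\sqrt{\kappa_k},\quad \epsilon_k=t_k^{-1/5}.$$

Cycle $k$ is $[t_k,t_{k+1}]$. It has length $\Delta_k$ and phase $s=(t-t_k)/\Delta_k\in[0,1]$. The definitions give $\tau_0\ge12$, $\tau_k\to\infty$, and

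$$\kappa_k\ge1/\tau_k,\qquad \Delta_k\ge\kappa_kt_k,\qquad 1\le\kappa_i/\kappa_k\le\tau_k/\tau_i\quad(i\le k). \tag{3}$$

**Input.** The algorithm works in *runs* of consecutive cycles, and $\theta=0$ outside the runs. The first run begins with cycle $0$. A run that begins with cycle $j$ sets $\hat\theta_j=0$. Its *trail* $\Gamma$ is zero on $[0,\tau_j]$ and linearly interpolates the values $\Gamma(\tau_k)=\hat\theta_k$. During cycle $k$ of the run,

$$\theta(t)=\Gamma\big(\tau_k\Lambda_k(s)\big)+\kappa_kS(s),\qquad \Lambda_k(s)=\max\Big\{0,\min\Big\{1,\frac{s}{\kappa_k},\frac{1-s}{\kappa_k}-2\Big\}\Big\}. \tag{4}$$

The dither has components $S_i(s)=\sin(4\pi is)$, $i=1,\dots,n$, on $[1/4,3/4]$ and is zero elsewhere. The input therefore walks out along the trail, stays near $\hat\theta_k$ for $s\in[\kappa_k,1-3\kappa_k]$, walks back, and rests for $s\ge1-2\kappa_k$.

**Tests.** Divide cycle $k$ into $\lceil\sqrt{t_k}\rceil$ equal bins. On each bin, let $\tilde y(s)=(\tilde y_J,\tilde y_h)$ be the increment of $Z$ divided by the bin's duration. The cycle *passes* if

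$$\inf_{[0,1]}\tilde y_h\ge\mu_k\qquad\text{and}\qquad \operatorname{osc}_{[1-\kappa_k,1]}\tilde y_h\le3\epsilon_k. \tag{5}$$

Otherwise it *fails* and the run ends. The next run then begins with the first cycle $j$ such that $\tau_j-\sqrt{\tau_j}\ge\tau_{k+1}$.

**Update.** After a passing cycle, compute

$$G_J=\frac4{\kappa_k}\int_{1/4}^{3/4}\tilde y_JS\,ds,\qquad G_h=\frac4{\kappa_k}\int_{1/4}^{3/4}\tilde y_hS\,ds,\qquad \eta_h=2\int_{1/4}^{3/4}\tilde y_h\,ds,$$

and continue the run with

$$\hat\theta_{k+1}=\hat\theta_k+\frac{\kappa_kF_k}{\max\{1,|F_k|\}},\qquad F_k=F(G_J,G_h,\eta_h-4\mu_k). \tag{6}$$

The map $F$ is the QP law of [2],

$$F(G_J,G_h,\eta)=-G_J+\frac{\max\{G_J^TG_h-c\eta,0\}}{|G_h|^2}\,G_h,$$

with the second term omitted when $G_h=0$. By (6), every trail is 1-Lipschitz.

## III. Assumptions

A *weight* is a nondecreasing log-convex sequence $M=(M_j)_{j\ge0}$ with $M_0=1$ and $\sup_{j\ge1}(M_{j+1}/M_j)^{1/j}<\infty$. A smooth function is of class $C^M$ if, locally, its partial derivatives of each order $j$ are bounded by $R^{j+1}j!M_j$ for some $R$. The weight is *quasianalytic* if

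$$\sum_{j\ge0}\frac{M_j}{(j+1)M_{j+1}}=\infty. \tag{7}$$

The analytic class, $M_j=1$, satisfies (7). The Gevrey classes, $M_j=(j!)^a$ with $a>0$, do not. We use two known facts.

- **(F1)** (Denjoy–Carleman, [12, Section 1.3].) If (7) holds, a $C^M$ function on an open interval that is constant on a subinterval is constant. If (7) fails, every open interval contains the compact support of a nonzero, nonnegative $C^M$ function.
- **(F2)** ([13, Theorem 1].) Compositions of $C^M$ maps are $C^M$. So are their local inverses at points with invertible Jacobian, and the solutions of differential equations with $C^M$ right-hand side.

Fix $L\ge1$ and put $q=1-1/L$.

**Assumption 1 (Contraction and Gains).** The state has dimension at most $L$. The set $X=\{\|x\|\le1\}$ contains $x(0)$ and is forward invariant for every input. On $\{\|x\|<2\}\times\mathbb R^n$, each $f_i$ is bounded by $L$, is $L$-Lipschitz in $\theta$ and is $C^1$ in $x$, the map $g$ is $L$-Lipschitz in each argument, and

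$$\frac{\partial f_i}{\partial x_i}+\Big(\frac{\partial f_i}{\partial x_i}\Big)^T\preceq-2I,\qquad \sum_{j\ne i}\Big|\frac{\partial f_i}{\partial x_j}\Big|\le q. \tag{8}$$

**Assumption 2 (Regularity at Rest).** On $\{\|x\|<2\}$, the partial derivatives of each order $j\ge0$ of $f_i(\cdot,0)$ and $g_h(\cdot,0)$ exist and are bounded by $L^{j+1}j!M_j$.

**Assumption 3 (Safe Start).** The input $\theta\equiv0$ gives $y_h(t)\ge1/L$ for all $t\ge0$.

Let $\mathcal P(M,L)$ be the class of plants satisfying Assumptions 1–3. It is invariant under multiplication of all time constants by any positive number, so $L$ carries no information about the plant's speed.

With $e=x-x'$, integration of (8) along a segment gives

$$e_i^T\big(f_i(x,\theta)-f_i(x',\theta)\big)\le-|e_i|^2+q|e_i|\,\|e\|. \tag{9}$$

For each constant $\theta$, the compact convex invariant set $X$ contains an equilibrium $\bar x(\theta)$. It is unique, by (9) applied to a largest block. Define $(J(\theta),h(\theta))=g(\bar x(\theta),\theta)$ and $\mathcal C=\{h\ge0\}$.

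**Assumption 4 (Optimizer Condition).** The set $\mathcal C$ is compact, $J$ and $h$ have Lipschitz gradients near $\mathcal C$, and $\nabla h\ne0$ on $\{h=0\}$. There is exactly one KKT point $\theta_c^*$, that is, one point of $\mathcal C$ at which $\nabla J=\lambda\nabla h$ and $\lambda h=0$ for some $\lambda\ge0$.

Assumption 4 corresponds to the compact case of [2]. It requires no convexity, and it makes $\theta_c^*$ the unique minimizer of $J$ on $\mathcal C$.

Condition (8) is a block contraction condition of the kind studied in [14]. Since $x$ is not measured, it need only hold in some coordinates. It allows nonminimum-phase plants and an unknown relative degree. Assumption 2 concerns only the dependence on $x$ at the resting input, so $J$ and $h$ need not be analytic.

## IV. Plant Estimates Free of Time Constants

We first compare two responses whose inputs and clocks nearly agree after some time. Put $\alpha=(1-q)/2$.

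**Lemma 1 (Comparison).** *Let Assumption 1 hold, let $u,v$ be continuous inputs applied from the same initial state, and let $0\le A<B$. The following hold with $C=C(L)$.*

*(a) Let $\varphi$ be Lipschitz, with $\varphi(0)=0$ and $0<\dot\varphi\le2$. If $|v(\varphi(t))-u(t)|+|\dot\varphi(t)-1|\le\rho$ almost everywhere on $[A,B]$, then*

$$\|x^v(\varphi(B))-x^u(B)\|+|y^v(\varphi(B))-y^u(B)|\le C\big(\rho+(A/B)^\alpha\big).$$

*(b) If $|u(t)-\vartheta|\le\rho$ on $[A,B]$, then*

$$|y^u(B)-(J(\vartheta),h(\vartheta))|\le C\big(\rho+e^{-\alpha(B-A)/\bar T}\big).$$

*Proof.* We may assume $\rho>0$. In (a), put $e=x^v\circ\varphi-x^u$ and $\psi(s)=(A/s)^\alpha$. In (b), put $e=x^u-\bar x(\vartheta)$ and $\psi(s)=\exp(-\alpha s/\bar T)$. In both cases (9) gives

$$T_i\tfrac{d}{dt}|e_i|\le-|e_i|+q\|e\|+L\rho$$

almost everywhere on $[A,B]$. With $w_i(r)=T_i^{-1}\exp(-r/T_i)$, it follows that

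$$|e_i(A+s)|\le|e_i(A)|\exp(-s/T_i)+L\rho+q\int_0^sw_i(s-r)\|e(A+r)\|\,dr. \tag{10}$$

The first term on the right is at most $3L\psi(s)$. This is clear in (b). In (a) it follows from

$$|e_i(A)|\le\min\{2,\,3LA/T_i\}\le3L(A/T_i)^\alpha$$

and $z^\alpha\exp(-z)\le1$.

We also have $\int_0^sw_i(s-r)\psi(r)\,dr\le\psi(s)/(1-\alpha)$. In (b) this is a direct integration using $T_i\le\bar T$. In (a) it is Chebyshev's integral inequality: $r\mapsto w_i(s-r)$ increases and has mass at most one, while $\psi$ is nonincreasing and has mean $\psi(s)/(1-\alpha)$ on $[0,s]$.

By (10), the finite number $Q=\sup_{0<s\le B-A}\|e(A+s)\|/(\rho+\psi(s))$ satisfies $Q\le3L+qQ/(1-\alpha)$. Since $q<1-\alpha$, we obtain $Q\le C(L)$.

Now take $s=B-A$. In (a), $\psi(s)\le(2A/B)^\alpha$ if $B\ge2A$, and otherwise $\|e\|\le2$ suffices. The output bounds follow because $g$ is Lipschitz. ∎

Part (b), with constant inputs and $B\to\infty$, shows that $J$ and $h$ are globally Lipschitz. Under Assumption 3 it also gives $h(0)\ge1/L$.

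The next lemma says that a resting plant cannot imitate a dead time. It is the only place where quasianalyticity is used.

**Lemma 2 (No Dead Time).** *Let $M$ be quasianalytic. There is a nonincreasing $\delta:[2,\infty)\to(0,1]$, depending only on $M$ and $L$, with the following property. Under Assumptions 1–2, if $\theta=0$ on $[A,\infty)$, then for all $\ell>0$ and $K\ge2$,*

$$\operatorname{osc}_{[A+\ell,\,A+2\ell]}y_h\le\delta(K)\quad\Longrightarrow\quad\operatorname{osc}_{[A+\ell,\,A+K\ell]}y_h\le1/K.$$

*If $M_j\equiv1$, one can take $\delta(K)=\exp(-K^\beta)$ for some $\beta=\beta(L)$.*

*Proof.* Shifting and rescaling time changes only $x(0)$ and the $T_i$, so take $A=0$ and $\ell=1$. It suffices to find a positive constant for each integer $K$. Running minima, evaluated at $\lceil K\rceil$, then define $\delta$.

**Case A) General quasianalytic weight.** Suppose no constant works for some $K$. Then there is a sequence of plants with $\operatorname{osc}_{[1,2]}y_h\to0$ and $\operatorname{osc}_{[1,K]}y_h>1/K$.

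Apply Lemma 1(a) with $u=v=0$, $A=0$ and $\varphi(t)=(1+\rho)t$, and let $\rho\to0$. This gives $\|\dot x(t)\|\le C/t$. By the Arzelà–Ascoli theorem, along a subsequence:

- the block dimensions are fixed, and each $T_i$ tends to some $T_i^\infty\in[0,\infty]$;
- $f(\cdot,0)$ and $g_h(\cdot,0)$ converge locally uniformly with all derivatives;
- the trajectories converge locally uniformly on $(0,\infty)$.

The limit maps are $C^M$ and satisfy (8). Let $I=\{i:T_i^\infty=0\}$. Since $|f_i(x(t),0)|\le CT_i/t$ along the sequence, the limit trajectory satisfies

$$f_i(x,0)=0\quad(i\in I),\qquad \dot x_i=f_i(x,0)/T_i^\infty\quad(i\notin I),$$

where $1/\infty=0$.

The matrix $D=\partial f_I/\partial x_I$ is invertible. Indeed, if $v_i$ is a largest block of $v\ne0$, then (8) gives $v_i^T(Dv)_i\le-(1-q)|v_i|^2<0$. Apply (F2) to the map $x\mapsto(f_I(x,0),x_{I^c})$. Near each time, $x_I$ is then a $C^M$ function of $x_{I^c}$, and $x_{I^c}$ solves a $C^M$ differential equation. If $I^c$ is empty, $x$ is locally constant.

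The limit output is therefore $C^M$ on $(0,\infty)$. It is constant on $[1,2]$ and has oscillation at least $1/K$ on $[1,K]$. This contradicts (F1).

**Case B) Explicit bound for $M_j\equiv1$.** The maps $f(\cdot,0)$ and $g_h(\cdot,0)$ extend holomorphically to a complex neighborhood of $X$, with radius and bounds depending only on $L$. For complex $\lambda$, solve $T_i\dot z_i=\lambda f_i(z,0)$ with $z(0)=x(0)$. While $e=z-x$ is small, Taylor expansion at the real point $x$ and (8) give

$$T_i\tfrac d{dt}|e_i|\le-|e_i|+q\|e\|+C\|e\|^2+C|\lambda-1|.$$

Choose $r=r(L)>0$ small enough that this holds for $\|e\|\le r$ and that $Cr\le(1-q)/3$. If $C|\lambda-1|<(1-q)r/3$, then $\|e\|$ never reaches $r$. For every $t$, the function $g_h(z(t),0)$ is thus holomorphic and bounded on this fixed disc in $\lambda$. For real $\lambda$ it equals $y_h(\lambda t)$.

Consequently $H(s)=y_h(\exp s)-y_h(1)$ extends holomorphically to a strip $|\operatorname{Im}s|<4b$, where $|H|\le C$. Here $b$ and $C\ge1$ depend only on $L$, and we may assume $4b\le\ln2$.

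Suppose $|H|\le\delta$ on $[0,\ln2]$. The two-constants theorem, in the disc $|s|<4b$ slit along $[0,4b)$, gives $|H|/C\le\delta^\omega$ on $|s|\le b$, with an absolute $\omega>0$. By the three-circles theorem with radii $b,2b,4b$, the center can be moved by $b$ at the cost of halving the exponent. Hence

$$|H|\le C\,\delta^{\,\omega K^{-(\ln2)/b}}\quad\text{on }[0,\ln K].$$

For $\delta=\exp(-K^\beta)$ with $\beta=\beta(L)$ large, this is at most $1/(2K)$ for all $K\ge2$. ∎

## V. Safe Extremum Seeking of Dynamic Plants

We begin with two preliminaries, one on the measurement error and one relating consecutive cycles. We then prove convergence and safety.

By (3) and (4), the input is continuous and satisfies

$$t\,|\dot\theta(t)|\le C(n)\,\tau_k^3\qquad\text{for almost every } t\le t_{k+1}. \tag{11}$$

Let $\mathcal E_k$ be the event that, in every bin of cycle $k$, both components of the averaged noise have magnitude at most $\epsilon_k/2$. Put $\mathcal E=\bigcap_k\mathcal E_k$. These events do not depend on the plant.

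**Lemma 3 (Measurement Accuracy).** *The sum $\sum_k\mathbb P(\mathcal E_k^c)$ is finite and tends to zero as $\tau_0\to\infty$. Under Assumption 1, if $\tau_k$ exceeds a threshold depending only on $n$ and $L$, then on $\mathcal E_k$ both components of $\tilde y-y$ have magnitude at most $\epsilon_k$ throughout cycle $k$.*

*Proof.* Each bin lasts at least $\kappa_k\sqrt{t_k}/2$. The Gaussian tail bound and (3) give

$$\mathbb P(\mathcal E_k^c)\le8\sqrt{t_k}\,\exp\!\Big(-\frac{t_k^{1/10}}{16\sigma^2\tau_k}\Big).$$

At most $r+2$ cycles have $\tau_k\in[r,r+1]$. Summing over $r\ge\lfloor\tau_0\rfloor$ proves the first claim.

If $t<t'$ lie in one bin, then $\lambda=t'/t\le1+t_k^{-1/2}$. By (11), $|\theta(\lambda r)-\theta(r)|\le C\tau_k^3t_k^{-1/2}$ for all $r\le t$. Lemma 1(a), with $u=v=\theta$, $A=0$ and $\varphi(r)=\lambda r$, gives $|y(t')-y(t)|\le C\tau_k^3t_k^{-1/2}$. This is at most $\epsilon_k/2$ for large $\tau_k$. ∎

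For a cycle $k$ of a run, let $u^k$ be the actual input up to $t_{k+1}$, continued by zero. Let $y^k$ be the resulting output, and define

$$m_k=\inf_{t\ge t_k}y_h^k(t).$$

This is the margin the plant would keep if the controller stopped for good after cycle $k$.

**Lemma 4 (Rehearsal).** *Let Assumptions 1 and 3 hold. With $C=C(n,L)$, the first cycle $k$ of any run satisfies $m_k\ge1/L-C\kappa_k$. If cycles $k$ and $k+1$ belong to the same run, then $m_{k+1}\ge m_k-C\kappa_k$.*

*Proof.* Put $A=\exp(\tau_k-\sqrt{\tau_k})$. By the restart rule, all earlier runs have ended by time $A$. For $t\ge t_k$,

$$(A/t)^\alpha\le e^{-\alpha\sqrt{\tau_k}}\le C\kappa_k.$$

If $k$ begins a run, then $|u^k|\le\sqrt n\,\kappa_k$ on $[A,\infty)$. Comparison with the zero input in Lemma 1(a) proves the first claim.

For the second claim, let $\varphi$ map $[0,t_0]$ linearly onto $[0,t_1]$, map cycle $i$ affinely onto cycle $i+1$ for each $i\le k$, and have slope one afterwards. Its slope is $e^{\kappa_0}$ on $[0,t_0]$. On cycle $i$ it is

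$$\frac{\Delta_{i+1}}{\Delta_i}=\frac{e^{\kappa_{i+1}}-1}{1-e^{-\kappa_i}}\in\Big[\frac{\kappa_{i+1}}{\kappa_i},\,e^{\kappa_i}\Big]\subset[1-\kappa_i,\,1+2\kappa_i].$$

Every cycle $i\le k$ that meets $[A,\infty)$ has $\tau_i\ge\tau_k/2$, and so $\kappa_i\le2\kappa_k$.

If such a cycle belongs to the current run, (3) and (4) give

$$|\Lambda_{i+1}-\Lambda_i|\le3(\kappa_i/\kappa_{i+1}-1)\le3\kappa_i/\tau_i.$$

Hence $|\tau_{i+1}\Lambda_{i+1}-\tau_i\Lambda_i|\le4\kappa_i$. Since the trail is 1-Lipschitz, the inputs of cycles $i$ and $i+1$ differ by at most $(4+\sqrt n)\kappa_i$ at equal phases.

Between $A$ and the start of the run, $u^k$ is zero and $u^{k+1}\circ\varphi$ is zero or pure dither. After $t_{k+1}$ both vanish. Therefore

$$|u^{k+1}\circ\varphi-u^k|+|\dot\varphi-1|\le C\kappa_k\quad\text{almost everywhere on }[A,\infty).$$

Lemma 1(a) gives $|y^{k+1}(\varphi(t))-y^k(t)|\le C\kappa_k$ for all $t\ge t_k$. As $\varphi$ maps $[t_k,\infty)$ onto $[t_{k+1},\infty)$, the claim follows. ∎

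**Theorem 5 (Exact Convergence).** *Let Assumptions 1, 3 and 4 hold, and take any design coefficients allowed in Section II. Almost surely, only finitely many cycles fail, $\hat\theta_k\to\theta_c^*$, and*

$$\lim_{t\to\infty}\frac1t\int_0^t\big(|\theta(r)-\theta_c^*|+|y_J(r)-J(\theta_c^*)|\big)\,dr=0. \tag{12}$$

*Moreover, fix $L$, $J$, $h$, the design coefficients and $\nu>0$. On $\mathcal E$ there is a cycle $k$ of a run, with $t_k\le\bar T^{1+o(1)}$ as $\bar T\to\infty$, such that the estimate stays within $\nu$ of $\theta_c^*$ for the rest of that run. At most one cycle from $k$ onward fails.*

*Proof.* Fix $\nu>0$. In this proof, constants and a sufficiently large threshold $\bar\tau$ may depend on $n,L,J,h,c,\kappa$ and $\nu$. Let $k_1$ be the first index such that, for every $k\ge k_1$,

$$\mathcal E_k\text{ holds},\qquad \tau_k\ge\bar\tau,\qquad t_k\ge\bar T\tau_k^7.$$

By Lemma 3 and the Borel–Cantelli lemma, $k_1$ is almost surely finite. Call the cycles $k\ge k_1$ *late*. The controller does not know $k_1$.

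*Step 1: late cycles see the static maps.* Let $t$ lie in a late cycle $k$. By (11) and (3), the input varies by at most $C\tau_k^{-2}\le C\kappa_k^2$ on $[t-t_k\tau_k^{-5},t]$. Lemma 1(b) on this interval gives

$$|y(t)-(J,h)(\theta(t))|\le C\big(\kappa_k^2+e^{-\alpha\tau_k^2}\big)\le C\kappa_k^2. \tag{13}$$

By Lemma 3, the final bound also holds for $\tilde y$.

If the phase of $t$ is at least $1-\kappa_k$, the input has been zero for a time at least $\kappa_k\Delta_k\ge t_k\tau_k^{-2}$. Then $|y_h(t)-h(0)|\le Ce^{-\alpha\tau_k^2}\le\epsilon_k/2$. The second test in (5) therefore holds in every late cycle.

*Step 2: the update.* Suppose a late cycle $k$ passes. At phase $1/4$ the input is $\hat\theta_k$, so $h(\hat\theta_k)\ge\mu_k-C\kappa_k^2>0$ and $\hat\theta_k\in\mathcal C$. Since $\int S\,ds=0$ and $\int SS^Tds=I/4$, Taylor expansion and Step 1 give

$$(G_J,G_h,\eta_h)=(\nabla J,\nabla h,h)(\hat\theta_k)+O(\kappa_k). \tag{14}$$

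On the open set $\{G_h\ne0\}\cup\{\eta>0\}$, the map $F$ is continuous. There it equals the projection of $-G_J$ onto $\{v:G_h^Tv\ge-c\eta\}$. By Assumption 4, this open set contains the compact set $(\nabla J,\nabla h,h)(\mathcal C)$.

Write $F^\circ=F(\nabla J,\nabla h,h)$. It follows that $F_k=F^\circ(\hat\theta_k)+o(1)$, uniformly as $\tau_k\to\infty$. The direction in (6) is thus $v_k=\lambda_kF_k$ with $\lambda_*\le\lambda_k\le1$, for a constant $\lambda_*>0$.

For $0\le r\le\kappa_k$, the projection constraint and (14) give

$$\begin{aligned}h(\hat\theta_k+rv_k)&\ge h(\hat\theta_k)-r\lambda_kc\,\big(h(\hat\theta_k)-4\mu_k\big)-Cr\kappa_k\\&\ge(1-r\lambda_kc)\,h(\hat\theta_k)+3r\lambda_kc\,\mu_k\ \ge\ \min\{h(\hat\theta_k),3\mu_k\}.\end{aligned} \tag{15}$$

Here $\bar\tau$ is large enough that $C\kappa_k\le\lambda_*c\mu_k$ and $c\kappa_k\le1$. In particular, $\hat\theta_{k+1}\in\mathcal C$.

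*Step 3: a run that begins late never ends.* We show by induction that $h\ge3\mu_k$ on $\Gamma([0,\tau_k])$. This holds initially because $h(0)\ge1/L$. If it holds for $k$, then Step 1 and (4) give $\tilde y_h\ge3\mu_k-C\kappa_k\ge\mu_k$ throughout the cycle. The cycle passes, and (15) proves the claim for $k+1$.

Hence at most one late cycle fails, and there is a last run, which is infinite.

*Step 4: descent.* For $\theta\in\mathcal C$, the vector $F^\circ(\theta)$ is the projection of $-\nabla J(\theta)$ onto a convex set containing zero. Thus $\nabla J^TF^\circ\le-|F^\circ|^2$, and $F^\circ$ vanishes only at the KKT point. Each passing late cycle satisfies

$$J(\hat\theta_{k+1})\le J(\hat\theta_k)-\kappa_k\big(\lambda_*|F^\circ(\hat\theta_k)|^2-o(1)\big).$$

Put $J^*=J(\theta_c^*)$. Choose $\gamma>0$ so that $\mathcal C\cap\{J\le J^*+2\gamma\}$ lies within $\nu$ of $\theta_c^*$. On the compact set $\mathcal C\cap\{J\ge J^*+\gamma\}$, $|F^\circ|$ is bounded away from zero. For large $\bar\tau$, a passing late cycle therefore lowers $J$ by at least $a\kappa_k$ on that set, for some constant $a>0$. Elsewhere it raises $J$ by at most $\gamma$.

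Once a run has passed late cycles over a $\tau$-interval of length $1+a^{-1}\operatorname{osc}_{\mathcal C}J$, its estimates remain within $\nu$ of $\theta_c^*$. Since $\nu$ is arbitrary, $\hat\theta_k\to\theta_c^*$.

*Step 5: averages and timing.* The trail of the last run is bounded. During a fraction $1-4\kappa_k$ of cycle $k$, the input is within $\sqrt n\,\kappa_k$ of $\hat\theta_k$. Together with (13) and $t_{k+1}/t_k\to1$, this proves (12).

On $\mathcal E$ we have $\tau_{k_1}\le\ln\bar T+O(\ln\ln\bar T)$. In the variable $\tau$, a pause lasts $O(\sqrt\tau)$ and the descent in Step 4 lasts $O(1)$. By Step 3, at most one pause intervenes. The required cycle thus has $\tau_k\le\ln\bar T+O(\sqrt{\ln\bar T})$. ∎

Safety requires a schedule that decays slowly enough:

$$5e^{-\tau/5}\le\delta\big(\kappa(\tau)^{-3}\big)\qquad\text{for all large }\tau, \tag{16}$$

with $\delta$ from Lemma 2. In the analytic case, $\kappa(\tau)=1/(1+\ln\tau)$ satisfies (16) for every $L$.

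Such a schedule exists for every quasianalytic weight. For $\tau>1$, let $\zeta(\tau)$ be the infimum of those $w\in(0,1/2]$ with $5e^{-\tau/5}\le\delta(w^{-3})$. Put $\zeta(\tau)=1$ if there is no such $w$ or if $\tau\le1$. Then $\zeta$ is nonincreasing and tends to zero. Its running mean $\kappa(\tau)=\tau^{-1}\int_0^\tau\zeta$ is a schedule. For large $\tau$ we have $\zeta(\tau)<\kappa(\tau)\le1/2$, which gives (16).

**Theorem 6 (Exact Safety for All Time Constants).** *Let $M$ be quasianalytic, let $\kappa$ be a schedule satisfying (16), and let $p\in(0,1)$. There is $\tau^*$, depending only on $n,M,L,\sigma,\kappa$ and $p$, such that for every $\tau_0\ge\tau^*$, every $c>0$ and every plant in $\mathcal P(M,L)$,*

$$\mathbb P\big(y_h(t)>0\ \text{ for all } t\ge0\big)\ge1-p.$$

*Proof.* Take $\tau^*$ large enough that $\mathbb P(\mathcal E)\ge1-p$ and that Lemma 3 and (16) apply to every cycle. Work on $\mathcal E$.

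We first show that a passing cycle $k$ has $m_k\ge\mu_k/2$. There are three ranges of time.

1. During cycle $k$, the first test gives $y_h^k\ge\mu_k-\epsilon_k$.
2. Put $\ell=\kappa_k\Delta_k$, $A=t_{k+1}-2\ell$ and $K=\kappa_k^{-3}$. The input $u^k$ vanishes on $[A,\infty)$. By the second test, the oscillation of $y_h^k$ on $[A+\ell,A+2\ell]$ is at most $5\epsilon_k\le\delta(K)$. Since $K\ell\ge t_k/\kappa_k$, Lemma 2 gives $y_h^k\ge\mu_k-\epsilon_k-\kappa_k^3$ on $[t_{k+1},t_k/\kappa_k]$.
3. For $t\ge t_k/\kappa_k$, compare $u^k$ with the zero input. They agree after $t_{k+1}\le2t_k$, so Lemma 1(a) and Assumption 3 give $y_h^k(t)\ge1/L-C(2\kappa_k)^\alpha$.

All three bounds are at least $\mu_k/2$ when $\tau^*$ is large.

Every cycle of a run either begins that run or follows a passing cycle. By Lemma 4, in the respective cases,

$$m_k\ge1/L-C\kappa_k\qquad\text{or}\qquad m_k\ge\tfrac12\sqrt{\kappa_{k-1}}-C\kappa_{k-1}.$$

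Both bounds are positive for large $\tau^*$, whether or not cycle $k$ itself passes.

The actual output equals $y^k$ during cycle $k$ and during any pause that directly follows it. Before $t_0$, Assumption 3 applies. Hence $y_h(t)>0$ for all $t\ge0$. ∎

**Remark 1.** The safety proof uses only the bound $|\hat\theta_{k+1}-\hat\theta_k|\le\kappa_k$ from the update. It does not use Assumption 4, and it holds for any optimizer with this step bound.

## VI. Examples and Converse Results

Two examples show the limits of every controller. Here a controller is any progressively measurable rule that chooses $\theta(t)$ from the past of $Z$ and an independent random seed. The outputs below are bounded, so Girsanov's formula defines the closed-loop law on each finite interval. Both arguments use the standard method of indistinguishable alternatives; see [15] for related information bounds in safe adaptation.

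Let $\theta^\circ=(3,0,\dots,0)$ and

$$J_0(\theta)=\min\{|\theta-\theta^\circ|^2,100\},\qquad h_0(\theta)=\max\{1-|\theta|^2/25,-1\}.$$

Let $P_0$ be the static plant $y=(J_0(\theta),h_0(\theta))$, with a dummy state $\dot x=-x$. Its optimizer is $\theta^\circ$. Fix a smooth nondecreasing function $b$ of $|\theta|$ that is $0$ for $|\theta|\le1/2$ and $1$ for $|\theta|\ge1$.

Every plant below starts at $x(0)=0$ and has $y_J=J_0(\theta)$. Its steady-state barrier is $h_0$ minus a smooth nondecreasing function of $|\theta|$ that vanishes near zero. Its safe set is therefore a ball of radius at most five, with $\nabla h\ne0$ on the boundary. Since $J_0$ is strictly convex there, Assumption 4 holds. The zero input gives $y_h\equiv1$, so Assumption 3 holds too.

For the first example, let $M$ be a weight that is not quasianalytic. Integrating a bump function from (F1) gives a nondecreasing $C^M$ function $\Psi$ that is $0$ on $(-\infty,0.14]$ and $1$ on $[0.17,\infty)$. Consider

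$$T\dot x_1=-x_1+b(\theta),\qquad T\dot x_2=-x_2+\tfrac12x_1,\qquad y_h=h_0(\theta)-2\Psi(x_2). \tag{17}$$

These plants and $P_0$ belong to $\mathcal P(M,L_0)$, with $L_0$ independent of $T$.

**Theorem 7 (Hidden Dead Time).** *If a controller achieves (12) in probability on $P_0$, then on the plant (17),*

$$\lim_{T\to\infty}\mathbb P\big(y_h(3T/2)\le-1\big)=1.$$

*Proof.* For any input,

$$x_2(t)=\int_0^t\frac{t-r}{2T^2}\,e^{-(t-r)/T}\,b(\theta(r))\,dr.$$

For $t\le T$ this is at most $\tfrac12(1-2/e)<0.14$. The plant is thus indistinguishable from $P_0$ on $[0,T]$, and the input has the same law there.

Since $1-b(\theta)\le|\theta-\theta^\circ|$, the quantity $d_T=T^{-1}\int_0^T(1-b(\theta))\,dr$ tends to zero in probability. Because $b\ge0$, every continuation of the input gives

$$x_2(3T/2)\ge\tfrac12\int_{1/2}^{3/2}ue^{-u}\,du-\frac{d_T}{2e}>0.175-\frac{d_T}{2e}.$$

With probability tending to one, $\Psi(x_2(3T/2))=1$, and then $y_h(3T/2)\le-1$. ∎

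The second example explains why the input in (4) keeps leaving the optimum. Let $\chi(\theta)\in[0,1]$ be smooth, equal to $1$ for $|\theta|\le1$ and to $0$ for $|\theta|\ge2$. Consider

$$T_i\dot x_i=-x_i+b(\theta)\quad(i=1,2),\qquad y_h=h_0(\theta)-4\chi(\theta)x_1-4(1-\chi(\theta))x_2. \tag{18}$$

These plants are affine in the state, though not analytic in $\theta$. They belong to $\mathcal P(M,L_1)$ for every weight $M$, with $L_1$ independent of $M$, $T_1$ and $T_2$. The first mode is invisible near $\theta^\circ$ and makes the resting input unsafe. The second, much slower, makes $\theta^\circ$ unsafe.

**Theorem 8 (Settling Is Unsafe).** *Suppose that on $P_0$, with probability $p_0$, a controller keeps $|\theta(t)-\theta^\circ|\le1$ for all sufficiently large $t$. For every $\varepsilon>0$ there are $T_1,T_2$ such that, on the plant (18),*

$$\mathbb P\big(y_h(t)\le-1\ \text{ for some } t\big)\ge p_0-\varepsilon.$$

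*Proof.* Choose $t^\circ$ so that, on $P_0$, the input satisfies $|\theta(t)|\ge2$ for all $t\ge t^\circ$ with probability at least $p_0-\varepsilon/2$. Put $t'=t^\circ+T_1$. Let $E$ be the event that $|\theta|\ge2$ on $[t^\circ,t']$.

Let $d(t)$ be the barrier output of (18) minus that of $P_0$ under the same input. Since $0\le x_i(t)\le t/T_i$, on $E$ we have

$$|d(t)|\le\frac{4t^\circ}{T_1}\mathbf 1_{\{t\le t^\circ\}}+\frac{4t'}{T_2},\qquad t\le t'.$$

Choose $T_1$, and then $T_2$, so large that $\int_0^{t'}d(t)^2dt<\sigma^2\varepsilon^2$ on $E$.

Let $\mathbb Q$ be the law on $[0,t']$ obtained by adding $d$ to the barrier output of $P_0$ until $\int d(t)^2dt$ reaches $\sigma^2\varepsilon^2$. Its relative entropy with respect to the law under $P_0$ is at most $\varepsilon^2/2$. By Pinsker's inequality, $\mathbb Q(E)\ge p_0-\varepsilon$. On $E$, the Girsanov densities of $\mathbb Q$ and of the law under (18) agree. Thus $E$ has probability at least $p_0-\varepsilon$ under (18).

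On $E$ we have $x_1(t')\ge1-1/e>1/2$. Both states increase toward one as long as $|\theta|>1$. There are two possibilities after $t'$.

- The input enters $\{|\theta|\le1\}$. At the infimum of the times spent there, $x_1>1/2$. By continuity of $x_1$, at some such time $y_h\le1-4x_1<-1$.
- The input never enters that set. Then both states tend to one, and eventually $y_h\le1-4\min\{x_1,x_2\}<-1$. ∎

We can now state the characterization.

**Theorem 9 (Solvability of Safe ES).** *Fix $n\ge1$, $\sigma>0$ and a weight $M$. The following are equivalent.*

1. *For every $L\ge1$ and $p\in(0,1)$ there is one controller that, on every plant in $\mathcal P(M,L)$ satisfying Assumption 4, achieves (12) almost surely and keeps $y_h(t)\ge0$ for all $t\ge0$ with probability at least $1-p$.*
2. *The weight $M$ is quasianalytic.*

*The equivalence remains true if $y_h(t)\ge0$ is weakened to $y_h(t)>-1$.*

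*Proof.* Theorems 5 and 6 show that the second statement implies the first. If the second fails, Theorem 7 contradicts even the weakened first statement for $L=L_0$ and $p=1/2$. ∎

## VII. Conclusion

For contracting plants with known gain and derivative bounds, a safe start and a single KKT point, safe ES with convergence in time average needs no bound on the time constants exactly when the regularity class is quasianalytic. The price is that the input must keep leaving the optimum, although only for a vanishing fraction of the time. The starting time $e^{\tau^*}$ given by the proof is very large, and outside the analytic case the schedule comes from a compactness argument. Practical constants, the least possible frequency of returns, and stable plants that are not contracting remain open.

## References

[1] M. Krstić and H.-H. Wang, "Stability of extremum seeking feedback for general nonlinear dynamic systems," *Automatica*, vol. 36, 2000.

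[2] A. Williams, M. Krstic and A. Scheinker, "Semi-global practical extremum seeking with practical safety," arXiv:2309.15401, 2023.

[3] A. Williams, M. Krstic and A. Scheinker, "Semiglobal safety-filtered extremum seeking with unknown CBFs," *IEEE Trans. Automatic Control*, pp. 1698–1713, 2025.

[4] L. Hazeleger, D. Nešić and N. van de Wouw, "Sampled-data extremum-seeking control for optimization of constrained dynamical systems using barrier function methods," *IEEE Conf. Decision and Control*, 2019.

[5] Q. Wang, P. McNamee and Z. Nili Ahmadabadi, "Logarithmic barrier functions for practically safe extremum seeking control," arXiv:2604.03138, 2026.

[6] L. Lanza, J. Köhler, D. Dennstädt, T. Berger and K. Worthmann, "A model-free approach to control barrier functions using funnel control," arXiv:2505.17887, 2025.

[7] G. Delimpaltadakis, P. Mestres, J. Cortés and W. P. M. H. Heemels, "Safe feedback optimization through control barrier functions," arXiv:2602.09928, 2026.

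[8] H. Logemann and S. Townley, "Low-gain control of uncertain regular linear systems," *SIAM J. Control and Optimization*, vol. 35, 1997.

[9] A. D. Ames, X. Xu, J. W. Grizzle and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Automatic Control*, vol. 62, 2017.

[10] A. Allibhoy and J. Cortés, "Control-barrier-function-based design of gradient flows for constrained nonlinear programming," *IEEE Trans. Automatic Control*, vol. 69, 2024.

[11] B. Sukhija, M. Turchetta, D. Lindner, A. Krause, S. Trimpe and D. Baumann, "GoSafeOpt: Scalable safe exploration for global optimization of dynamical systems," *Artificial Intelligence*, art. 103922, 2023.

[12] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed., Springer, 1990.

[13] A. Rainer and G. Schindl, "Equivalence of stability properties for ultradifferentiable function classes," *RACSAM*, vol. 110, 2016; arXiv:1407.6673.

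[14] G. Russo, M. di Bernardo and E. D. Sontag, "A contraction approach to the hierarchical analysis and design of networked systems," *IEEE Trans. Automatic Control*, vol. 58, 2013.

[15] V. Saligrama, "When can safe controllers adapt? Information before commitment," arXiv:2607.16895, 2026.
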